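\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}

\title{Polarization Gives a Short Proof of the Margin Theorem\\
for Dendritic Quadratic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explaining why training enlarges the margin of a classifier is a basic problem
in the theory of neural networks. For quadratic networks modelled on dendritic
integration, Liu, Li and Zhou proved under three assumptions that an averaged,
normalized margin is almost nondecreasing along gradient flow. We give a shorter,
self-contained proof with the same constant. It consists of one differentiation
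and one use of the polarization identity, and has no auxiliary lemmas. The same
argument works under a weaker bound on the condition number in the theorem, and we
show that this bound is optimal among homogeneous models. We also shorten the
proof of the companion theorem on the XOR problem.
\end{abstract}

\section{Introduction}

Dendrites combine synaptic inputs by an approximately quadratic rule
\cite{Hao,Li}. This led Liu, Li and Zhou \cite{LLZ} to the Dendritic
Integration-Based Quadratic Neural Network (DIQNN) and its low-rank variant.
Their main theorem \cite[Theorem~2]{LLZ} says that a normalized margin
$\Delta\mu$ of these networks can decrease only at a rate that is exponentially
small in the gap between the two strongest wrong classes.

The heart of that theorem is an inequality $\va^TA\vv\ge0$. Here $A$ is a Gram
matrix, and $\va$ and $\vv$ list the weights that the margin and the loss give to
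the samples. The proof in \cite{LLZ} resolves $\va$ along and across $\vv$,
factors out a ratio of two forms in $A$, diagonalizes $A$, shifts its spectrum,
and estimates the numerator and denominator separately. We replace all of these
steps by the identity
\begin{equation}\label{eq:polar}
4\,p^TAq=(p+q)^TA(p+q)-(p-q)^TA(p-q)
\end{equation}
for the unit vectors $p,q$ along $\va,\vv$. When $p$ and $q$ make a small angle,
$p+q$ is much longer than $p-q$, and a well-conditioned matrix cannot reverse
this comparison. We also reach $\va^TA\vv$ more directly, by substituting the
first assumption into the margin before differentiating.

Section~2 discusses earlier work, and Section~3 recalls the networks. Section~4
states the results, and Section~5 concludes. Complete proofs are in the
supplementary materials, with the main one in Section~\ref{sec:main}.

\section{Related Work}

\textbf{Margins of homogeneous networks.}
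Lyu and Li \cite{LL} showed that a smoothed minimum margin is nondecreasing once
the loss is small. Their analysis already uses Euler's identity and the
tangential part of the flow. Later papers treat nearly homogeneous networks
\cite{Cai}, steepest descent \cite{Tsi} and mirror flow \cite{JM}. Average margins
behave differently: Wu and Yu \cite{WY} observed that one can fall while the
minimum margin rises. For the theorem considered here, the only earlier proof we
know is that of \cite{LLZ}. We keep its use of Euler's identity, its estimate of
the softmax probabilities, and its reduction to the sign of $\va^TA\vv$.
Table~\ref{tab:compare} lists what changes.

\begin{table}[htbp]
\caption{The two proofs of the margin theorem.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\toprule
Step & Proof in \cite{LLZ} & This proof\\
\midrule
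Derivative of $\Delta\mu$ & Split each gradient, differentiate the output norms,
apply the quotient rule & Substitute, then differentiate once\\
\midrule
Minor classes & Approximation lemma for the flow & Termwise bound on a scalar sum\\
\midrule
Sign of $\va^TA\vv$ & Second orthogonal splitting, diagonalization, spectral
shift, ratio estimate & Identity \eqref{eq:polar}\\
\midrule
Condition used & $c-1\le 2m/\sqrt{1-m^2}$ & $c-1\le 2m/(1-m)$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent
\textbf{Angles and condition numbers.}
The effect of a linear map on angles was bounded by Wielandt \cite{Wie} and by
Bauer and Householder \cite{BH}. The matrix inequality in our proof is known: it
follows from the theorem of Lin and Sinnamon \cite[Theorem~3.1]{LS}, whose
equality case also gives the matrix in our optimality example. We need only the
sign of an inner product, and for this \eqref{eq:polar} is enough. Bounding an
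inner product by polarization is a standard device, used for example in
compressed sensing \cite[Lemma~2.1]{Can}. None of the cited results is assumed
below.

\section{DIQNN and Low-Rank DIQNN}

A DIQNN neuron maps its input $z$ to $z^TWz$, and a Low-Rank DIQNN neuron maps it
to $\sum_{i=1}^r\langle\vw_i,z\rangle^2$. There are no biases. We write $\theta$
for the vector of all weights and $\Phi(x,\theta)\in\mathbb R^k$, $k\ge2$, for
the network output. Norms without a subscript are Euclidean.

\begin{definition}[Homogeneous model]
A model is homogeneous of degree $L>0$ if $\Phi(x,\cdot)$ is $C^1$ and
$\Phi(x,\tau\theta)=\tau^L\Phi(x,\theta)$ for all $\tau>0$.
\end{definition}

If the inputs of a neuron are homogeneous polynomials of degree $D$ in $\theta$,
its output is one of degree $2D+1$ in DIQNN and $2D+2$ in Low-Rank DIQNN. With $l$
layers, these networks are therefore homogeneous of degrees $2^l-1$ and
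$2^{l+1}-2$, respectively.

\section{Analyzing the margin along gradient flow}

\subsection{Normalized margin}

Fix samples $(x_n,y_n)$, $n\in[N]$, with $y_n\in[k]$. The score differences and
softmax probabilities are
\[
s_{nj}=\Phi(x_n,\theta)_{y_n}-\Phi(x_n,\theta)_j,\qquad
v_{nj}=\frac{e^{-s_{nj}}}{\sum_{i=1}^k e^{-s_{ni}}}.
\]
Let $j_n$ minimize $s_{nj}$ over $j\ne y_n$, and put $s_n=s_{nj_n}$ and
$v_n=v_{nj_n}$. The margin of \cite{LLZ} and the cross-entropy loss are
\[
\Delta\mu=\frac1N\sum_{n}\frac{s_n}{\|\Phi(x_n,\theta)\|},\qquad
\mathcal L=\frac1N\sum_n\log\Big(1+\sum_{j\ne y_n}e^{-s_{nj}}\Big).
\]
The definition of $\Delta\mu$ presupposes nonzero outputs, and hence
$\theta\ne0$. Gradient flow $\dot\theta=-\nabla\mathcal L$ is the equation
\begin{equation}\label{eq:flow}
N\dot\theta=\sum_n\sum_{j\ne y_n}v_{nj}\nabla s_{nj}.
\end{equation}

\subsection{XOR problem}

Let $x_1,x_2\in\mathbb R^2$ be nonzero and orthogonal, as are $(1,1)$ and
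$(1,-1)$. The four samples are $\pm x_1$ with label $1$ and $\pm x_2$ with label
$2$. The model is
$\Phi(x,\theta)=(\langle\vw_1,x\rangle^2,\langle\vw_2,x\rangle^2)$.

\begin{theorem}\label{thm:xor}
If the four numbers $\langle\vw_i,x_n\rangle$ are nonzero at time $0$, then along
gradient flow $d\Delta\mu/dt>0$ for all $t\ge0$, and $\Delta\mu\to1$ as
$t\to\infty$.
\end{theorem}

This is \cite[Theorem~1]{LLZ}, proved there for the initialization $\vw_1=(1,0)$,
$\vw_2=(0,1)$.

\subsection{General setting}

\begin{definition}
Let $S=(s_1,\dots,s_N)^T$ and $\vv=(v_1,\dots,v_N)^T$. Let $J=\partial_\theta S$
be the matrix with rows $(\nabla s_n)^T$. We denote by $c$ the condition number of
\[
A=JJ^T-\frac{L^2}{\|\theta\|^2}SS^T,
\]
with $c=\infty$ if $A$ is singular.
\end{definition}

\begin{theorem}\label{thm:main}
Let a homogeneous model of degree $L$, such as a Low-Rank DIQNN, follow the flow
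\eqref{eq:flow}. Suppose that on a time interval around $t$:
\begin{itemize}
\item[(i)] $\|\Phi(x_n,\theta)\|=a_n\|\theta\|^L$ for all $n$, with constants
$a_n>0$;
\item[(ii)] for some $\varepsilon>0$, $s_{nj}-s_n\ge1/\varepsilon$ whenever
$j\notin\{y_n,j_n\}$, and $\|\nabla s_{nj}\|\le M$ for all $n,j$;
\item[(iii)] $c-1\le 2m/\sqrt{1-m^2}$, where $\va=(1/a_1,\dots,1/a_N)^T$ and
$m=\cos(\va,\vv)>0$.
\end{itemize}
Then at time $t$,
\[
\frac{d\Delta\mu}{dt}\ge
-\frac{M^2(k-2)\|\va\|_1}{N\|\theta_t\|^L}\,e^{-1/\varepsilon}.
\]
The conclusion still holds if the inequality in (iii) is weakened to
\begin{equation}\label{eq:weak}
c-1\le\frac{2m}{1-m},\qquad\text{that is,}\qquad c\le\frac{1+m}{1-m}.
\end{equation}
When $m=1$, the bounds on $c$ are read as $+\infty$.
\end{theorem}

The first assertion is \cite[Theorem~2]{LLZ}, and the gap in (ii) is the
$\varepsilon$-separated condition of that paper. Condition (iii) implies
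\eqref{eq:weak} because $1-m\le\sqrt{1-m^2}$. At $m=4/5$, for example, (iii)
allows $c\le11/3$, whereas \eqref{eq:weak} allows $c\le9$. For two classes the
conclusion is $d\Delta\mu/dt\ge0$, so the next statement shows that
\eqref{eq:weak} cannot be relaxed for homogeneous models in general.

\begin{proposition}\label{prop:sharp}
Let $0<m<1$ and $(1+m)/(1-m)<c<\infty$. There is a two-class homogeneous model
with a gradient flow trajectory that satisfies (i) and (ii) around a time $t$,
has these values of $m$ and $c$ at $t$, and has $d\Delta\mu/dt<0$ at $t$.
\end{proposition}

\section{Conclusion}

The margin theorem of Liu, Li and Zhou follows from one formula for
$d\Delta\mu/dt$, and each assumption has one role. The first yields the formula,
the second bounds the terms from the minor classes, and the third makes the
remaining term nonnegative by polarization. The argument also gives the optimal
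bound on the condition number for homogeneous models. Our extremal example is not
a DIQNN, so the special form of these networks might allow a still weaker bound.

\appendix
\section*{Supplementary materials}

\section{Proof of the XOR theorem}

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
\textbf{Idea:} The margin of a sample depends only on the ratio of its two
scores. Following this ratio avoids the conserved quantity and the ODE uniqueness
argument of \cite{LLZ}.

For $n=1,2$, let $f_n=\langle\vw_n,x_n\rangle^2$ and
$g_n=\langle\vw_{3-n},x_n\rangle^2$, so that $v_n=1/(1+e^{f_n-g_n})$. The flow is
\[
\dot\vw_n=v_n\langle\vw_n,x_n\rangle x_n
-v_{3-n}\langle\vw_n,x_{3-n}\rangle x_{3-n}.
\]
Its right side grows at most linearly, so the solution exists for all time. Since
$x_1\perp x_2$,
\[
\dot f_n=2\|x_n\|^2v_nf_n,\qquad \dot g_n=-2\|x_n\|^2v_ng_n.
\]
Thus $f_n$ and $g_n$ stay positive, with $\dot f_n>0>\dot g_n$. If $f_n$ were
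bounded by $K$, then $v_n\ge1/(1+e^K)$ would force it to grow exponentially.
Hence $f_n\to\infty$. The ratio $r_n=g_n/f_n$ therefore has $\dot r_n<0$ and
tends to $0$. Both claims now follow from
\[
\Delta\mu=\frac{h(r_1)+h(r_2)}2,\qquad h(r)=\frac{1-r}{\sqrt{1+r^2}},\qquad
h'(r)=-\frac{1+r}{(1+r^2)^{3/2}},\qquad h(0)=1.\qedhere
\]
\end{proof}

\section{Proof of the theorem in the general setting}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Idea:} Differentiate the margin once, then polarize the leading term.

By the gap in (ii), each $j_n$ is constant near $\theta_t$, so $S$ is $C^1$
there. Let $\rho=\|\theta\|$, and let $P=I-\theta\theta^T/\rho^2$ be the
orthogonal projection onto $\theta^\perp$. Differentiating
$S(\tau\theta)=\tau^LS(\theta)$ at $\tau=1$ gives $J\theta=LS$. Hence
$JP=J-LS\theta^T/\rho^2$, and so
\[
JPJ^T=A,\qquad \partial_\theta(\rho^{-L}S)=\rho^{-L}JP.
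\]
By (i), $N\Delta\mu=\va^T(\rho^{-L}S)$ along the trajectory. The terms of
\eqref{eq:flow} with $j=j_n$ add up to $J^T\vv$, so the chain rule gives
\begin{equation}\label{eq:key}
N^2\rho^L\,\frac{d\Delta\mu}{dt}=\va^TJP\,(N\dot\theta)
=\va^TA\vv+\sum_n\sum_{j\ne y_n,j_n}v_{nj}\,\va^TJP\,\nabla s_{nj}.
\end{equation}
In the double sum, (ii) gives $v_{nj}=v_ne^{s_n-s_{nj}}\le e^{-1/\varepsilon}$,
$\|J^T\va\|\le M\|\va\|_1$ and $\|P\nabla s_{nj}\|\le M$. Each of its $N(k-2)$
terms is thus at least $-M^2\|\va\|_1e^{-1/\varepsilon}$, and it remains to show
that $\va^TA\vv\ge0$ under \eqref{eq:weak}.

Put $p=\va/\|\va\|$ and $q=\vv/\|\vv\|$, so that $\|p\pm q\|^2=2(1\pm m)$. The
matrix $A=JPJ^T$ is positive semidefinite, which settles the case $m=1$, where
$p=q$. Otherwise $c$ is finite, the eigenvalues of $A$ lie in
$[\lambda,c\lambda]$ for some $\lambda>0$, and
\[
4\,p^TAq=(p+q)^TA(p+q)-(p-q)^TA(p-q)
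\ge2\lambda\big[(1+m)-c(1-m)\big]\ge0.\qedhere
\]
\end{proof}

\noindent\textbf{Mini-batches.}
The same proof applies to the gradient flow of a mini-batch loss. If sample $n$
has weight $\pi_n\ge0$ in the loss, with $\sum_n\pi_n=1$, replace $v_{nj}$ by
$N\pi_nv_{nj}$ in \eqref{eq:flow}, in $\vv$, and hence in $m$. The coefficients in
the double sum of \eqref{eq:key} still total at most $N(k-2)e^{-1/\varepsilon}$,
so the bound is unchanged. Like the proof in \cite{LLZ}, this concerns continuous
time and makes no claim about finite step sizes.

\section{Proof of optimality}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\textbf{Idea:} Make $p+q$ and $p-q$ eigenvectors for the smallest and largest
eigenvalues of $A$.

Take $N>1/m^2$ and $q=N^{-1/2}(1,\dots,1)^T$. The cosine between $q$ and
$(\tau,1,\dots,1)^T$ equals $1$ at $\tau=1$ and tends to $N^{-1/2}<m$ as
$\tau\to\infty$. So there is a unit vector $p$ with positive entries and
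$p^Tq=m$. Set
\[
a_n=1/p_n,\qquad u=\frac{p-q}{\|p-q\|},\qquad B=I+(\sqrt c-1)uu^T.
\]
Take $N$ distinct inputs, all with label $1$. For nonzero
$\theta=(\xi,z)\in\mathbb R\times\mathbb R^N$, define
\[
\psi_n=\frac{(Bz)_n}{a_n\|\theta\|},\qquad
\Phi(x_n,\theta)=\frac{a_n\|\theta\|^2}{\sqrt2}
\big(\cos\psi_n+\sin\psi_n,\ \cos\psi_n-\sin\psi_n\big),
\]
and let $\Phi(x_n,0)=0$. This model scales with degree $2$ and is smooth away
from the origin, so it is $C^1$. Condition (i) holds identically. The gap
condition in (ii) is empty since $k=2$, and the gradients are locally bounded.

Consider the trajectory through $\theta_t=(1,0)$. From
$s_n=\sqrt2\,a_n\|\theta\|^2\sin\psi_n$ we get, at this point,
\[
S=0,\qquad \vv=\tfrac12(1,\dots,1)^T,\qquad J=\sqrt2\,(0\ \ B),\qquad
A=2\big(I+(c-1)uu^T\big).
\]
Thus $\cos(\va,\vv)=m$, and $A$ has condition number $c$. Since $u\perp p+q$,
identity \eqref{eq:polar} gives $p^TAq=(1+m)-c(1-m)<0$. Formula \eqref{eq:key} was
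derived without (iii), and its double sum is empty here. Hence
$d\Delta\mu/dt<0$.
\end{proof}

\end{document}
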